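# Determination of Minimax Kullback-Leibler Rates by Covering Entropy Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Barron bounded the minimax risk of density estimation in terms of Kullback-Leibler covering entropy. They obtained matching lower bounds under conditions that tie the divergence to a metric. We show that these conditions can be deleted. The entropy bound on minimax redundancy is within an absolute factor of the truth for every class and every sample size. The entropy equation gives the minimax Kullback-Leibler rate of every rich class, and a local version gives the rate whenever it decays regularly. No boundedness, convexity or triangle inequality is assumed.

## 1 Introduction

The number of Kullback-Leibler (K-L) balls needed to cover a class of densities governs how well the class can be estimated in K-L loss. We prove this without requiring the divergence to resemble a squared metric on the class.

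Let $\mathcal F$ be a class of densities. Let $V(\epsilon)$ be the logarithm of the least number of densities $g_j$, not necessarily in $\mathcal F$, such that $\min_jD(f\|g_j)\le\epsilon^2$ for all $f\in\mathcal F$. For an i.i.d. sample of size $n$, the minimax risk and minimax redundancy are

$$r_n=\inf_{\hat f}\sup_{f\in\mathcal F}E_fD(f\|\hat f),\qquad R_n=\inf_{q}\sup_{f\in\mathcal F}D(f^n\|q),$$

where $q$ ranges over joint densities of $n$ observations. Put

$$B_n=\inf_{\epsilon>0}\{V(\epsilon)+n\epsilon^2\},\qquad \epsilon_n=\inf\{\epsilon>0:V(\epsilon)\le n\epsilon^2\}.$$

Yang and Barron (1997) showed that every class satisfies

$$nr_n\le R_n\le B_n\le 2n\epsilon_n^2. \tag{1}$$

Their lower bounds come from Fano's inequality on a packing set. To match (1), these require either a local triangle inequality for $\sqrt D$ (their Condition 0) or equivalence of $V$ with the entropy in a suitable metric (their Condition 1). Both hold for densities bounded above and away from zero, but they can fail when supports vary. For densities that are only bounded above, their Theorem 5 leaves logarithmic gaps.

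Related results have similar restrictions. Le Cam (1973) and Birgé (1983, 1986) bound the Hellinger risk by local entropy, with matching lower bounds when K-L divergence is comparable to squared Hellinger distance. Haussler and Opper (1997) bound $R_n$ from below by Hellinger entropy, and need further conditions to approach that bound from above. Bilodeau, Foster and Roy (2023) treat conditional densities up to logarithmic factors. Shrotriya and Neykov (2022) remove the richness requirement for convex classes bounded above and below, and Liu and Neykov (2025) study star-shaped classes. Jia, Polyanskiy and Wu (2023) note that the known entropy bounds do not match in general, and they prove the missing comparison of divergences for Gaussian mixtures. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) allow unbounded density ratios and find the optimal worst-case rates for finite dictionaries and their convex hulls.

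Our main conclusions are collected below. We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, $a_n\asymp b_n$ when this holds in both directions, and $a_n\sim b_n$ when the ratio tends to one. The radius $\tau_n$ is the analogue of $\epsilon_n$ for local covering entropy, defined in Section 5.

**Proposition 1:** Let $\mathcal F$ be any class of densities.

1. For every $n$, $R_n\le B_n\le AR_n$, where $A$ is an absolute constant.
2. If $V$ is finite and $\liminf_{\epsilon\to0}V(\alpha\epsilon)/V(\epsilon)>1$ for some $0<\alpha<1$, then $r_n\asymp\epsilon_n^2$. If this ratio tends to infinity for every such $\alpha$, then $r_n\sim\epsilon_n^2$.
3. Suppose $r_n$ is finite for some $n$, and one of the sequences $r_n+1/n$ and $\tau_n^2$ eventually loses at most a constant factor when $n$ is doubled. Then $r_n+1/n\asymp\tau_n^2$.

The second statement is Yang and Barron's theorem for K-L loss with every hypothesis removed except richness of the entropy function. The third also covers finite-dimensional and other small classes.

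We give two consequences concerning Hellinger entropy. The extra logarithm in the K-L upper bound for bounded densities, which Yang and Barron suspected to be necessary, is indeed necessary, and we find its exact power. Also, the largest possible minimax K-L risk of a class of Hellinger dimension $d$ is of order $(d\log d)/n$. We make no corresponding claim for Hellinger loss, where the entropy equation can fail (Section 5.1).

The method avoids packing sets. If a good estimator is applied to data drawn from a nearly minimax coding distribution, its output is a random density that falls near each $f\in\mathcal F$ with probability at least $e^{-O(R_n+1)}$. This is a fractional cover of the class. In a metric space, the triangle inequality would turn it into a net. For K-L divergence we use a different property. After localization and truncation, the interaction between $f$ and $q$ in $D(f\|q)$ is an inner product in a Hilbert space. A uniform law of large numbers then shows that finitely many independent copies of the random density cover the whole class. The vectors in the inner product have exponentially large norms, but only the logarithm of the number of copies matters.

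Section 2 contains the covering theorem and the minimax bounds. Section 3 treats data compression, Section 4 gives examples, and Section 5 develops the local theory. The lemmas are proved in an appendix.

## 2 Main results

Densities are taken with respect to a $\sigma$-finite measure $\mu$ on a countably generated measurable space. Estimators may take any density as a value. Estimators and other random densities are jointly measurable. Logarithms are natural, $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$, and $A_0,A_1,\dots$ are absolute constants. We write $V(\epsilon;S)$, $r_n(S)$ and $R_n(S)$ when the class is $S$.

Let

$$\phi(u,v)=u\log(u/v)-u+v,\qquad u,v\ge0,$$

with the usual conventions at zero. This function is at least $(\sqrt u-\sqrt v)^2$ and is convex in each argument, with minimum at $u=v$. For a density $f$ and any nonnegative integrable $g$, put $D(f\|g)=\int\phi(f,g)\,d\mu$. If $g$ has mass $c>0$, then

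$$D(f\|g/c)=D(f\|g)-(c-1-\log c)\le D(f\|g).$$

Hence we may use unnormalized functions when constructing nets.

We use two facts from Yang and Barron (1997, equation (2), the remarks following it, and Lemma 6), which go back to Barron (1987).

(a) Given countably many densities $g_j$ and weights with $\sum w_j\le1$, there is a joint density $q$ with $D(f^n\|q)\le\log(1/w_j)+nD(f\|g_j)$ for all $f$ and $j$.

(b) Given a joint density $q$, there is an estimator based on $n$ observations with $E_fD(f\|\hat f)\le D(f^n\|q)/n$ for all $f$.

Together they give (1).

### 2.1 From fractional covers to nets

**Definition 1:** A random density $q$ is an $(\epsilon,L)$-fractional cover of $\mathcal F$ if $P\{D(f\|q)\le\epsilon^2\}\ge e^{-L}$ for every $f\in\mathcal F$.

**Theorem 1:** If $\mathcal F$ has an $(\epsilon,L)$-fractional cover with $\epsilon>0$, then for every $0<\eta\le1$,

$$V\big(\sqrt{1+\eta}\,\epsilon\big)\le\frac{A_0}{\eta}\Big(L+\log\frac2\eta\Big).$$

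**Proof:** Set

$$\gamma=\eta/5,\qquad t=\gamma/100,\qquad K=e^L/t,\qquad \log M=L+1+\gamma^{-1}\log K.$$

Then $M\ge K\ge1/t\ge500$ and $\log K\ge L+1$.

*Step 1: localization.* Let $\Omega_f$ be the event $\{D(f\|q)\le\epsilon^2\}$. On this event $d_H(f,q)\le\epsilon$, so $\Omega_f$ and $\Omega_{f'}$ are disjoint when $d_H(f,f')>2\epsilon$. A maximal $2\epsilon$-separated subset of $\mathcal F$ therefore has at most $e^L$ members. It follows that $\mathcal F$ is a union of at most $e^L$ sets

$$S=\{f\in\mathcal F:d_H(f,f_0)\le2\epsilon\}.$$

We construct a net for one such set.

For $f\in S$, the event $\Omega_f$ is contained in $\{d_H(q,f_0)\le3\epsilon\}$. Condition on the latter event from now on. This can only increase $P(\Omega_f)$. Let $p=Eq$. Convexity of $d_H^2$ gives $d_H(p,f_0)\le3\epsilon$, and so

$$d_H(f,p)\le5\epsilon\quad(f\in S),\qquad d_H(q,p)\le6\epsilon. \tag{2}$$

By Jensen's inequality, the density $q_f=E[q\mid\Omega_f]$ satisfies

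$$D(f\|q_f)\le\epsilon^2,\qquad q_f\le e^Lp. \tag{3}$$

In particular, $f$ vanishes almost everywhere on $\{p=0\}$. Let $d\nu=p\,d\mu$, $u=f/p$ and $v=q/p$.

*Step 2: truncation of the random density.* Let $\bar v=\min\{\max(v,t),K\}$, and put

$$\ell_f(q)=D(f\|\bar vp)=\int\phi(u,\bar v)\,d\nu.$$

The function $\bar vp$ does not depend on $f$. We have the pointwise inequality

$$\phi(u,\bar v)\le\phi(u,v)+t\,1_{\{u<t\}}+\frac{uv}{K}1_{\{u>K\}}.$$

To see this, note that $\bar v$ lies between $u$ and $v$ unless both are below $t$ or both are above $K$. In the first exceptional case, $\phi(u,t)\le\phi(0,t)=t$. In the second, $\phi(u,K)-\phi(u,v)\le u\log(v/K)\le uv/K$.

By (3), $E[v\mid\Omega_f]\le tK$. Also $(\sqrt u-1)^2\ge1/4$ on $\{u<t\}$, and $(\sqrt u-1)^2\ge u/4$ on $\{u>K\}$. Hence (2) gives

$$E[\ell_f(q)\mid\Omega_f]\le\epsilon^2+t\Big(\nu\{u<t\}+\int_{u>K}u\,d\nu\Big)\le\epsilon^2+4t\,d_H^2(f,p)\le(1+\gamma)\epsilon^2.$$

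By Markov's inequality,

$$P\{\ell_f(q)\le(1+2\gamma)\epsilon^2\}\ge\frac{\gamma}{1+2\gamma}e^{-L}\ge\frac\gamma2e^{-L}\qquad(f\in S). \tag{4}$$

*Step 3: an inner product representation.* By (3), $\phi(f,q_f)\ge f(\log u-L-1)$. Since $\phi\ge0$, it follows that

$$\int_{u>M}u(\log u-L-1)\,d\nu\le\epsilon^2.$$

The choice of $M$ now gives

$$\int_{u>M}u\,d\nu\le\frac{\gamma\epsilon^2}{\log K},\qquad\int_{u>M}u\log u\,d\nu\le2\epsilon^2. \tag{5}$$

Define

$$a_f=D(f\|p),\qquad b_q=\int\phi(1,\bar v)\,d\nu,\qquad x_f=\min(u,M)-1,\qquad y_q=\log\bar v.$$

With inner products and norms in $L_2(\nu)$, let

$$\tilde\ell_f(q)=a_f+b_q-\langle x_f,y_q\rangle.$$

The identity $\phi(u,\bar v)=\phi(u,1)+\phi(1,\bar v)-(u-1)\log\bar v$, the bound $|y_q|\le\log K$, and (5) show that

$$|\tilde\ell_f(q)-\ell_f(q)|\le\gamma\epsilon^2. \tag{6}$$

Next, $|x_f|\le2\sqrt M\,|\sqrt u-1|$ and $|y_q|\le2t^{-1/2}|\sqrt v-1|$. Moreover, $\phi(u,1)\le(u-1)^2$ for all $u$, and $\phi(u,1)\le u\log u$ for $u\ge1$. From (2) and (5) we obtain

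$$\|x_f\|\le10\sqrt M\epsilon,\qquad\|y_q\|\le12\sqrt M\epsilon,\qquad 0\le a_f\le\|x_f\|^2+2\epsilon^2\le102M\epsilon^2. \tag{7}$$

*Step 4: sampling.* Let $\chi(z)$ equal one for $z\le(1+3\gamma)\epsilon^2$, equal zero for $z\ge(1+4\gamma)\epsilon^2$, and be linear in between. By (4) and (6),

$$E\chi(\tilde\ell_f(q))\ge\gamma e^{-L}/2\qquad(f\in S).$$

Let $q_1,\dots,q_m$ be independent copies of $q$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. We use symmetrization and the contraction inequality (Boucheron, Lugosi and Massart (2013), Section 11.3). The latter states that

$$E\sup_{z\in T}\sum_j\sigma_j\chi_j(z_j)\le\lambda E\sup_{z\in T}\sum_j\sigma_jz_j$$

for bounded $T\subset\mathbb R^m$ and $\lambda$-Lipschitz functions $\chi_j$. Apply it conditionally on the $q_j$, with $\chi_j(z)=\chi(z+b_{q_j})$. By (7),

$$
\begin{aligned}
E\sup_{f\in S}\Big\{E\chi(\tilde\ell_f(q))-\frac1m\sum_{j}\chi(\tilde\ell_f(q_j))\Big\}
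&\le\frac2mE\sup_{f\in S}\sum_j\sigma_j\chi(\tilde\ell_f(q_j))\\
&\le\frac{2}{m\gamma\epsilon^2}E\sup_{f\in S}\sum_j\sigma_j\big(a_f-\langle x_f,y_{q_j}\rangle\big)\\
&\le\frac{2(102+120)M}{\gamma\sqrt m}.
\end{aligned}
$$

The last line uses $E|\sum\sigma_j|\le\sqrt m$ and $E\|\sum\sigma_jy_{q_j}\|\le12\epsilon\sqrt{mM}$. The suprema are measurable because the expressions are continuous in $(a_f,x_f)$, which ranges over a separable space.

For $m=\lceil(1000Me^L/\gamma^2)^2\rceil$, the final bound is smaller than $\gamma e^{-L}/2$. Thus there is a realization of $q_1,\dots,q_m$ in which every $f\in S$ has $\chi(\tilde\ell_f(q_j))>0$ for some $j$. For that $j$, (6) gives

$$\ell_f(q_j)\le(1+5\gamma)\epsilon^2=(1+\eta)\epsilon^2.$$

The functions $\bar v_jp$, after normalization, form the required net for $S$. Taking the union over the sets in Step 1 gives $V(\sqrt{1+\eta}\,\epsilon)\le L+\log m$. Substituting the values of $m$ and $M$ completes the proof.

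**Remark:** Random sampling is a classical way to round a fractional cover. The general rounding bound depends on the number of objects to be covered (Lovász (1975)), and Haussler and Welzl (1987) replace this dependence by a Vapnik-Chervonenkis dimension. Neither quantity need be finite here. Step 4 instead uses the margin argument of Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). Steps 1 to 3 make that argument available for an arbitrary density class, with a bound that does not depend on $\epsilon$.

### 2.2 Minimax lower bound

The next result takes the place of Fano's inequality.

**Theorem 2:** Let $S$ be any class of densities, let $\epsilon>0$, and let $0<\eta,\pi\le1$. If some estimator based on $n$ observations satisfies $P_f\{D(f\|\hat f)\le\epsilon^2\}\ge\pi$ for all $f\in S$, then

$$V\big(\sqrt{1+\eta}\,\epsilon;S\big)\le\frac{A_0}\eta\Big(\frac{R_n(S)+1}{\pi}+\log\frac2\eta\Big). \tag{8}$$

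Consequently, with $A_1=4A_0$,

$$V(\epsilon;S)\le A_1\eta^{-2}\big(R_n(S)+1\big)\qquad\text{whenever }\epsilon>(1+\eta)\sqrt{r_n(S)}. \tag{9}$$

**Proof:** We may assume that $R_n(S)$ is finite. Choose a joint distribution $Q$ with $D(P_f^n\|Q)\le R_n(S)+1-\log2$ for all $f\in S$. Let $\Omega_f=\{x^n:D(f\|\hat f)\le\epsilon^2\}$. Data processing applied to this event gives

$$D(P_f^n\|Q)\ge\pi\log\frac1{Q(\Omega_f)}-\log2.$$

Hence, when its input is drawn from $Q$, the estimator is an $(\epsilon,L)$-fractional cover with $L=(R_n(S)+1)/\pi$. Theorem 1 gives (8).

For (9), take an estimator with maximal risk at most $\epsilon^2/(1+\eta)^2$. Its loss is at most $\epsilon^2/(1+\eta)$ with probability at least $\eta/(1+\eta)\ge\eta/2$. Apply (8) with $\pi=\eta/2$ and use $\log(2/\eta)\le2/\eta$. This proves the theorem.

**Remark:** The data processing step is standard. It appears in Yang and Barron's Theorem 8, where it is credited to Rissanen. Fractional covering numbers are used for lower bounds by Chen, Foster, Han, Qian, Rakhlin and Xu (2024). The new ingredient is Theorem 1, which returns us to the entropy appearing in (1).

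### 2.3 Minimax risk under a global entropy condition

**Condition 1** (richness): $V(\epsilon)$ is finite for all $\epsilon>0$ and positive for small $\epsilon$, and for some $0<\alpha<1$,

$$\liminf_{\epsilon\to0}V(\alpha\epsilon)/V(\epsilon)>1.$$

This holds, for instance, if $V(\epsilon)\asymp\epsilon^{-\beta}\log^\kappa(1/\epsilon)$ with $\beta>0$.

**Theorem 3:** Under Condition 1 there is $c>0$ such that, for all large $n$,

$$\inf_{\hat f}\sup_{f\in\mathcal F}P_f\{D(f\|\hat f)>c\epsilon_n^2\}\ge\frac12.$$

Hence $r_n\asymp\epsilon_n^2$. If in addition $V(\alpha\epsilon)/V(\epsilon)\to\infty$ for every $0<\alpha<1$, then $r_n\sim R_n/n\sim\epsilon_n^2$.

**Proof:** Condition 1 implies that $V(\epsilon)\to\infty$ as $\epsilon\to0$ and that $0<\epsilon_n\to0$. Thus $n\epsilon_n^2\ge V(2\epsilon_n)/4\to\infty$.

Choose $\lambda>1$ with $V(\alpha\epsilon)\ge\lambda V(\epsilon)$ for all small $\epsilon$, and an integer $j$ with $\lambda^j>20A_0$. For large $n$,

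$$V(\alpha^j\epsilon_n/2)\ge\lambda^jV(\epsilon_n/2)\ge\lambda^jn\epsilon_n^2/4>5A_0n\epsilon_n^2.$$

By (1), the right side of (8) with $\eta=1$ and $\pi=1/2$ is at most $5A_0n\epsilon_n^2$ for large $n$. The first assertion follows with $c=\alpha^{2j}/8$, and (1) supplies the upper bound on $r_n$.

For the last assertion, fix $0<\eta<1$. Since $V((1+\eta)\epsilon_n)\le(1+\eta)^2n\epsilon_n^2$, we have $V((1+\eta)^2\epsilon_n)=o(n\epsilon_n^2)$. Hence

$$r_n\le R_n/n\le\big((1+\eta)^4+o(1)\big)\epsilon_n^2.$$

Similarly, $V((1-\eta)\epsilon_n)>(1-\eta)^2n\epsilon_n^2$, so $V((1-\eta)^2\epsilon_n)/(R_n+1)\to\infty$. For large $n$, (9) therefore forces

$$(1-\eta)^2\epsilon_n\le(1+\eta)\sqrt{r_n}.$$

Letting $\eta\to0$ completes the proof.

## 3 Application in data compression

The quantity $B_n$ bounds the redundancy of a two-part code, which names a member of a net and then encodes the data as an i.i.d. sample from that member. Such codes are always optimal up to an absolute factor.

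**Theorem 4:** For every class $\mathcal F$ and every $n\ge1$,

$$R_n\le\inf_{\epsilon>0}\{V(\epsilon)+n\epsilon^2\}\le A_2R_n.$$

**Proof:** Only the second inequality needs proof, and we may assume $R_n<\infty$. Use (9) with $\eta=1$ and let $\epsilon^2$ decrease to $4R_n/n$, which is at least $4r_n$. This gives

$$B_n\le4R_n+A_1(R_n+1),$$

which suffices when $R_n\ge1/16$.

Otherwise take $R_n<\rho<1/16$ and put $\epsilon^2=2\rho/n$. There is a joint density within squared Hellinger distance $\rho$ of every $f^n$. Thus, for $f,f'\in\mathcal F$ and $h=d_H(f,f')$, we have $2-2(1-h^2/2)^n\le4\rho$. It follows that

$$e^{-nh^2/2}\ge1-2\rho\ge e^{-4\rho},$$

so $h\le2\epsilon$.

By (1), some estimator has maximal risk at most $\epsilon^2/2$. Markov's inequality and the proof of Theorem 2 turn it into an $(\epsilon,3)$-fractional cover. The proof of Theorem 1, with $L=3$ and $\eta=1$, now applies to the single set $S=\mathcal F$. By (7), one density $p$ has $D(f\|p)\le102M\epsilon^2$ for all $f\in\mathcal F$, where $M$ is an absolute constant. Hence $B_n\le204M\rho$. Letting $\rho$ decrease to $R_n$ ends the proof.

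The conclusion also holds source by source. This gives a converse to the redundancy bound of Barron and Cover (1991) in terms of the index of resolvability.

**Corollary 1:** For every joint density $q$ of $n$ observations there are countably many densities $g_j$ and lengths $l_j$ with $\sum e^{-l_j}\le1$ such that, for every density $f$,

$$\inf_j\{l_j+nD(f\|g_j)\}\le(A_2+2)\big(D(f^n\|q)+1\big).$$

**Proof:** For each integer $k\ge1$, the class $S_k=\{f:D(f^n\|q)\le k\}$ has redundancy at most $k$. If it is nonempty, Theorem 4 gives a net $G_k$ of some radius $\delta_k$ with $\log|G_k|+n\delta_k^2\le A_2k+1$. Assign its members the length $k+\log|G_k|$. For a given $f$ with finite redundancy, use $k=\lfloor D(f^n\|q)\rfloor+1$.

**Corollary 2:** For every class,

$$\lim_{n\to\infty}R_n/n=\inf\{\epsilon^2:V(\epsilon)<\infty\}.$$

If $R_1<\infty$, this is also the limit of $r_n$.

**Proof:** If $R_1=\infty$, both sides are infinite. Otherwise $R_n\le nR_1<\infty$, and (9) shows that $V(\epsilon)<\infty$ whenever $\epsilon^2>r_n$. So the infimum is at most $r_n\le R_n/n$. By (1), it is at least $\limsup R_n/n$.

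Thus a class of memoryless sources has uniformly vanishing redundancy per letter exactly when it is totally bounded in K-L divergence. For countable alphabets, Hosseini and Santhanam (2022) identify the same limit as a tail redundancy.

## 4 Examples

By Theorem 3, a minimax lower bound follows once we know that no K-L ball contains too much of the class. The following count serves in both examples.

**Lemma 1:** Consider $k$ disjoint blocks of the sample space, each divided into $N$ cells. For $\theta\in\{1,\dots,N\}^k$, suppose $f_\theta$ gives mass $w>0$ to cell $\theta_i$ of block $i$ and no mass to the other cells of that block. Then for any density $g$, at most $e^{\epsilon^2/w}$ values of $\theta$ satisfy $D(f_\theta\|g)\le\epsilon^2$. Consequently, a class containing all the $f_\theta$ has

$$V(\epsilon)\ge k\log N-\epsilon^2/w.$$

**1. Bounded densities with varying supports.**

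Fix $\beta>0$. For $j\ge1$, divide $[0,1/2]$ into $k_j=\lceil2^{\beta j}/j\rceil$ equal blocks, and divide each block into $4^j$ equal cells. Let $\mathcal F_j$ consist of the Lebesgue densities that equal one on one cell of each block, zero on the other cells, and $2-4^{-j}$ on $(1/2,1]$. Let $\mathcal F=\bigcup_j\mathcal F_j$. These densities are bounded by 2, and $\log|\mathcal F_j|\asymp2^{\beta j}$.

Let $g_j$ equal $4^{-j}$ on $[0,1/2]$ and $2-4^{-j}$ on $(1/2,1]$. For $f\in\mathcal F_i$ with $i\ge j$, direct calculation gives

$$d_H^2(f,g_j)\le\|f-g_j\|_1\le2\cdot4^{-j},\qquad D(f\|g_j)\le2j4^{-j}.$$

Thus $\mathcal F_1\cup\dots\cup\mathcal F_j\cup\{g_j\}$ is a net at these squared radii, with log-cardinality $O(2^{\beta j})$.

In the other direction, Lemma 1 with $w=4^{-j}/(2k_j)$ gives $V(\epsilon)\ge k_jj\log2$ at $\epsilon^2=j4^{-j}(\log2)/2$. Within $\mathcal F_j$, squared Hellinger distance is $4^{-j}/k_j$ times Hamming distance. A Hamming ball of radius $k_j/2$ has at most $2^{k_j}4^{jk_j/2}$ points. Hence there is a Hellinger packing with squared separation $4^{-j}/2$ and log-cardinality at least $k_j(j-1)\log2$.

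The Hellinger entropy is therefore of order $\epsilon^{-\beta}$, while

$$V(\epsilon)\asymp\epsilon^{-\beta}\log^{\beta/2}(1/\epsilon).$$

Theorem 3 gives

$$r_n\asymp n^{-2/(2+\beta)}(\log n)^{\beta/(2+\beta)}.$$

This confirms the suspicion expressed after Yang and Barron's Theorem 5. The power of the logarithm is the largest possible. Indeed, for uniformly bounded densities with respect to a probability measure, their Lemma 5 turns a Hellinger $\delta$-net into a K-L net of the same size and squared radius $O(\delta^2\log(1/\delta))$. By (1), the displayed rate is then an upper bound for every such class with Hellinger entropy $O(\delta^{-\beta})$.

**2. Sources with a bounded logarithmic moment.**

For $s>1$ and $B>0$, let $\mathcal F$ consist of the distributions on the positive integers with $\sum_xf(x)(\log x)^s\le B$. Put

$$c_s=\max_{z\ge1}\frac{z-1}{z^s}=\frac{(s-1)^{s-1}}{s^s},\qquad e_k=c_sB(\log k)^{1-s}.$$

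We show that

$$r_n\sim R_n/n\sim c_sB(\log n)^{1-s}. \tag{10}$$

For a lower bound on $V$, let $k$ be large and $N=\lfloor k^{1/(s-1)}\rfloor$. Arrange $2,\dots,kN+1$ in $k$ blocks of $N$ points. Take $w=B/\{k\log^s(kN+1)\}$ and put the remaining mass at 1. Then $kw\log N\sim e_k$. For any fixed $0<\eta<1$, Lemma 1 gives $V(\epsilon)\ge k$ when $\epsilon^2\le(1-\eta)e_k$ and $k$ is large.

For an upper bound, let $\lambda=(\log k)^{-s}$ and approximate $f$ by

$$g(x)=\frac{\lfloor kf(x)\rfloor}{k}+\frac1k1_{\{x\le\lambda k\}}+b(x),\qquad b(x)=\frac{\lambda}{x\log^2(x+1)}.$$

The numbers $\lfloor kf(x)\rfloor$ describe a multiset of at most $k$ integers whose logarithms sum to at most $kB^{1/s}$. There are at most $(k+1)e^{2kB^{1/s}}(\sum_xx^{-2})^k=e^{O(k)}$ such multisets.

For $x\le\lambda k$ we have $g\ge f$, so $\phi(f,g)\le g-f\le1/k+b$. These terms sum to $O(\lambda)$. For $x>\lambda k$ we have $\phi(f,g)\le f\log(f/g)+b$. Here $f/g\le2$ if $f\ge1/k$, and $f/g\le1/(kb)$ otherwise. Uniformly over these $x$,

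$$\log(f/g)\le(\log x-\log k)_++O(\log\log x)\le(c_s+o(1))(\log k)^{1-s}(\log x)^s.$$

Summing gives $D(f\|g)\le(1+o(1))e_k$, uniformly in $f$.

The two bounds show that $\log V(\epsilon)\sim(c_sB/\epsilon^2)^{1/(s-1)}$. The last part of Theorem 3 now yields (10).

## 5 Local entropy and small classes

For finite-dimensional families, global entropy can overstate the risk by a logarithmic factor. Following the localization principle of Le Cam (1973), we cover balls by smaller balls. Let $\mathcal B(g,\delta)=\{f\in\mathcal F:D(f\|g)\le\delta^2\}$.

**Definition 2:** The local covering entropy and the local critical radius are

$$U(\epsilon)=\sup_gV\big(\epsilon;\mathcal B(g,4\epsilon)\big),\qquad\tau_n=\inf\{\epsilon>0:U(\delta)+1\le n\delta^2\text{ for all }\delta\ge\epsilon\}.$$

The supremum is over all densities $g$ for which the ball is nonempty. The sequence $\tau_n$ is nonincreasing, and $\tau_n^2\ge1/n$.

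### 5.1 Minimax risk under a local entropy condition

Call a positive nonincreasing sequence $x_n$ *regular* if it is eventually finite and $\liminf x_{2n}/x_n>0$. For such a sequence, $x_{kn}\asymp x_n$ for every fixed positive integer $k$. We let $r_0$ denote the minimax risk with no observations.

**Lemma 2:** For every $n\ge0$, $r_n(\mathcal F)$ is the supremum of $r_n(S)$ over finite subclasses $S\subset\mathcal F$.

**Theorem 5:** There is an absolute integer $A_3$ such that every class satisfies

$$r_n+\frac1n\ge\frac14\tau_{A_3n}^2\qquad(n\ge1) \tag{11}$$

and

$$r_{n+m}\le3\tau_m^2+\frac12r_n\qquad(n\ge0,\ m\ge1). \tag{12}$$

If $r_n$ is finite for some $n$ and either $r_n+1/n$ or $\tau_n^2$ is regular, then $r_n+1/n\asymp\tau_n^2$.

**Proof:** Write $s_n=r_n+1/n$. Suppose $\epsilon^2>4s_n$, and let $S=\mathcal B(g,4\epsilon)$. Then $r_n(S)\le r_n$, and the joint density $g^n$ shows that $R_n(S)\le16n\epsilon^2$. By (9) with $\eta=1$,

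$$U(\epsilon)+1\le A_1(16n\epsilon^2+1)+1\le(17A_1+1)n\epsilon^2.$$

This proves (11) with $A_3=\lceil17A_1+1\rceil$.

For (12), assume the right side is finite. Passing to a subclass cannot increase $r_n$ or $\tau_m$, so by Lemma 2 we may take $\mathcal F$ finite. Fix $\delta>\tau_m$ and let $\delta_j^2=2^j\delta^2$ for $j\ge0$. From the first $n$ observations form an estimator $\tilde f$ whose maximal risk is arbitrarily close to $r_n$.

For each nonempty ball $\mathcal B(\tilde f,4\delta_j)$, take a smallest $\delta_j$-net $G_j$. These choices are measurable if we fix in advance a net for each $j$ and each subset of $\mathcal F$. Give the members of $G_j$ weight $e^{-j-1}/|G_j|$. Apply facts (a) and (b) to the remaining $m$ observations to obtain $\hat f$.

Let $J$ be the least $j$ with $D(f\|\tilde f)\le16\delta_j^2$. Then $\delta_J^2\le\delta^2+D(f\|\tilde f)/8$. Also $\log|G_J|\le m\delta_J^2$ and $J+1\le2^J\le m\delta_J^2$. Conditionally on the first $n$ observations, the risk of $\hat f$ is at most

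$$\delta_J^2+\frac{\log|G_J|+J+1}{m}\le3\delta_J^2\le3\delta^2+\frac38D(f\|\tilde f).$$

Taking expectations and letting $\delta$ decrease to $\tau_m$ proves (12).

Now suppose one of the two sequences is regular, with ratio eventually at least $c>0$. By (11) and monotonicity, $\tau_n^2\lesssim s_n$. Choose an integer $k$ with $2^{-k}\le c/2$. Applying (12) $k$ times gives

$$s_{2km}\le7\tau_m^2+\frac c2s_{km}.$$

If $s_n$ is regular, then $s_{km}\le14\tau_m^2/c$ for large $m$, and hence $s_m\lesssim\tau_m^2$. If $\tau_n^2$ is regular, then $z_m=s_{km}/\tau_m^2$ satisfies $z_{2m}\le7/c+z_m/2$ for large $m$. It is therefore bounded along large powers of two. Monotonicity and regularity extend the bound $s_n\lesssim\tau_n^2$ to all large $n$. This completes the proof.

**Remarks:**

1. Compton et al. (2026, Section 6.1) also apply the Yang-Barron estimator after a preliminary localization, using ratio covers of convex sets. The converse (11) rests on Theorem 1.

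2. The term $1/n$ can be omitted from the final conclusion if $\mathcal F$ has a Hellinger-connected subset with more than one point. There are then pairs at distance $n^{-1/2}$ for all large $n$, and the two-point bound gives $r_n\gtrsim1/n$.

3. One cannot have $r_n\le A\tau_n^2$ for all classes. Let $f_\theta$ give mass $1/2$ to each of the points $0$ and $\theta$, where $1\le\theta\le N$. Lemma 1 gives $U(\epsilon)\le32\epsilon^2$, so $\tau_n^2\le1/(n-32)$ for $n>32$. The Bayes risk under the uniform prior is $2^{-n-1}\log N$, which is unbounded in $N$. Taking $N=\infty$ shows that the finiteness assumption in Theorem 5 is needed. That class also has infinite Hellinger entropy at small radii, although its squared Hellinger risk is at most $2^{-n}$.

### 5.2 Classes of finite Hellinger dimension

Say that $\mathcal F$ has Hellinger dimension at most $d$ if every ball of the metric space $(\mathcal F,d_H)$ can be covered by at most $e^d$ balls of half the radius. The theory of Le Cam and Birgé then gives squared Hellinger risk $O(d/n)$. We determine the corresponding bound for K-L risk.

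**Lemma 3:** If $\mathcal F$ has Hellinger dimension at most $d$, where $d\ge2$, then for each Hellinger ball $S\subset\mathcal F$ of radius $\delta$ there is a density $g$ with $\sup_{f\in S}D(f\|g)\le A_4d\delta^2$.

**Theorem 6:** Let $d\ge2$. Every class of Hellinger dimension at most $d$ satisfies

$$r_n\le A_5\frac{d\log d}{n}\qquad(n\ge1).$$

For all $n\ge d\ge18$, some class of Hellinger dimension at most $d$ has $r_n\ge(d\log d)/(A_6n)$.

**Proof:** The set $\mathcal B(g,4\epsilon)$ has Hellinger diameter at most $8\epsilon$. Halving the radius $O(\log d)$ times covers it by $e^{O(d\log d)}$ Hellinger balls of radius $\epsilon/\sqrt{A_4d}$. By Lemma 3, $U(\epsilon)=O(d\log d)$ uniformly in $\epsilon$, so $m\tau_m^2=O(d\log d)$.

Lemma 3 with $\delta=\sqrt2$ also gives $r_1\le r_0\le2A_4d$. Three applications of (12) give

$$4m\,r_{4m}\le24m\tau_m^2+\tfrac12m\,r_m.$$

Induction along powers of four, followed by monotonicity, proves the upper bound.

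For the lower bound, put $k=\lfloor d/9\rfloor$ and $N_i=\lceil e^{k/i}\rceil\le e^{2k/i}$ for $1\le i\le k$. For $\theta\in\prod_i\{1,\dots,N_i\}$, let $f_\theta$ give mass $1/(2n)$ to each point $(i,\theta_i)$ and the remaining mass to a common point. Then $nd_H^2$ is Hamming distance.

Consider a Hamming ball of radius $s>0$. In each of its points, reset the coordinates $i\le s/4$ to those of the center. This moves the point by at most $s/4$. The resulting point differs from the center in at most $s$ coordinates, each with $\log N_i\le8k/s$. There are at most $2^ke^{8k}\le e^d$ such points. Hence the Hellinger dimension is at most $d$.

Under the uniform prior, the Bayes estimator is the posterior mean. Block $i$ is unobserved with probability $(1-1/(2n))^n\ge1/2$. In that case $\theta_i$ remains uniform and the block contributes $(\log N_i)/(2n)$ to the loss. Therefore

$$r_n\ge\frac1{4n}\sum_{i=1}^k\frac ki\ge\frac{k\log k}{4n},$$

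which proves the theorem.

## 6 Appendix: Proofs of the lemmas

**Proof of Lemma 1:** Let $G_{ic}$ be the mass that $g$ gives to cell $c$ of block $i$, and let $G_i=\sum_cG_{ic}$. If some $G_i$ is zero, every divergence is infinite. Otherwise apply the log-sum inequality on each cell and discard the nonnegative integral outside the blocks. This gives

$$D(f_\theta\|g)\ge\sum_i\Big\{\phi(w,G_i)+w\log\frac{G_i}{G_{i\theta_i}}\Big\}\ge-w\log\prod_i\frac{G_{i\theta_i}}{G_i}.$$

The products sum to one over $\theta$, so at most $e^{\epsilon^2/w}$ of them can be as large as $e^{-\epsilon^2/w}$. A net must cover all $N^k$ densities, and the entropy bound follows.

**Proof of Lemma 2:** Let $\lambda$ be a probability measure equivalent to $\mu$. Consider the nonnegative functions $h\in L_2(\lambda^n\times\mu)$ with $\int h^2(x^n,x)\mu(dx)\le1$ for almost every $x^n$. They form a bounded, closed and convex set, which is therefore weakly compact.

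For each $f$, the functional $h\mapsto E_fD(f\|h^2(X^n,\cdot))$ is convex, because $\phi(u,h^2)$ is convex in $h\ge0$. It is lower semicontinuous by Fatou's lemma. Its sublevel sets are thus weakly closed.

If $t$ exceeds $\sup_Sr_n(S)$ over finite subclasses, the sublevel sets at height $t$ have the finite intersection property. Hence one $h$ has risk at most $t$ for all $f\in\mathcal F$. Normalize $h^2$, using any fixed density where its mass is zero. This does not increase the loss, so $r_n(\mathcal F)\le t$. The reverse inequality is immediate.

**Proof of Lemma 3:** Let $f_0$ be the center of $S$. For $j\ge0$, choose a Hellinger $2^{-j}\delta$-net $G_j\subset\mathcal F$ for $S$ with $|G_j|\le e^{dj}$. After unused points are discarded, all its members lie within $2\delta$ of $f_0$. Set

$$g=\sum_{j\ge0}\frac{2^{-j-1}}{|G_j|}\sum_{h\in G_j}h.$$

By convexity, $d_H(g,f_0)\le2\delta$, and so $d_H(f,g)\le3\delta$ for $f\in S$.

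Fix $f\in S$, and choose $f_j\in G_j$ within $2^{-j}\delta$ of $f$. Put $t_j=8(2e^d)^j$. On $\{f>t_jg\}$ we have $f>4f_j$, and hence $f\le4(\sqrt f-\sqrt{f_j})^2$. Thus

$$\int_{f>t_jg}f\,d\mu\le4^{1-j}\delta^2.$$

In particular, $f$ gives no mass to $\{g=0\}$. On $\{f\le8g\}$ we have $\phi(f,g)\le(f-g)^2/g\le15(\sqrt f-\sqrt g)^2$. On $\{t_jg<f\le t_{j+1}g\}$ we have $\phi(f,g)\le f\log t_{j+1}$. Consequently,

$$D(f\|g)\le135\delta^2+\delta^2\sum_{j\ge0}4^{1-j}\log t_{j+1}\le A_4d\delta^2.$$
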